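# Hermite kernel feedback on the infinite time horizon: sharp convergence rates for problems with an exponentially stable target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehring and Haasdonk proved that a greedy Hermite kernel surrogate of the value function yields trajectories that converge to the optimal ones on every finite time interval, provided that the value function lies in the native space of the kernel. We show that this is false on the infinite horizon, even for a linear-quadratic problem. If the linearized optimal closed loop is exponentially stable, then also interpolating the Riccati Hessian at the target restores convergence, uniformly in time. Under the same assumption we construct an a posteriori indicator that is equivalent to the gradient error along an optimal trajectory and needs no open-loop solve. Choosing initial states by this indicator gives, up to the fitting tolerance, the error $O(n^{-1/2-\sigma/d})$ in state and control after $n$ open-loop solves. Here $d$ is the covering dimension of the set of initial states, and $\sigma\ge1$ measures the smoothness of kernel and dynamics. The earlier bound was $O(n^{-1/d})$, on finite horizons. For Sobolev kernels with non-integer $\sigma>1$ and integer $d$ below the state dimension, no choice of $n$ trajectories gives these interpolants a better worst-case rate.

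***Keywords—*** optimal feedback control, Hermite interpolation, greedy algorithms, a posteriori error estimation

## 1 Introduction

A feedback controller is meant to run indefinitely, so a guarantee for an approximate controller should hold for all times. We study such guarantees for the optimal control problem (OCP)

$$\min_{\mathbf u}\ J(\mathbf u)=\int_0^\infty r(\mathbf x(t))+\mathbf u(t)^\top R\,\mathbf u(t)\,\mathrm dt,\qquad \dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u,\quad \mathbf x(0)=a\in\mathbb R^N. \tag{1}$$

The functions $f,g,r$ are $C^1$ on $\mathbb R^N$, and $R$ is symmetric positive definite. Further, $f(0)=0$, $r(0)=0$, and $r>0$ elsewhere. The initial state ranges over a nonempty compact set $\mathcal A$. The optimal process is written $(\mathbf x^*,\mathbf u^*)$, and the optimal cost $v(a)$ is the value function (VF).

The optimal feedback is determined by $\nabla v$. Data-based methods solve open-loop problems for some initial states and fit a surrogate $s$ to the resulting values and gradients [2, 16]. These solves are expensive, so their number is a natural measure of effort.

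Our starting point is the method of Ehring and Haasdonk [7]. It computes optimal trajectories until they cover $\mathcal A$ up to a distance $\epsilon_d$, and then fits a Hermite kernel interpolant with tolerance $\epsilon_f$. If $v$ belongs to the reproducing kernel Hilbert space (RKHS) of a $C^4$ kernel and the tolerances are small, the main theorem of [7] states that the surrogate controlled trajectory $\mathbf x_s$ satisfies

$$\max_{a\in\mathcal A,\ 0\le t\le T}|\mathbf x^*(t;a)-\mathbf x_s(t;a)|\le C_T(\epsilon_d+\epsilon_f). \tag{2}$$

The constant grows exponentially in $T$. For a $d$-dimensional set $\mathcal A$ and $n$ solves, the covering gives $\epsilon_d=O(n^{-1/d})$.

Stability and near-optimality of approximate feedback laws have been studied in, for example, [5, 14]. Nakamura-Zimmerer, Gong and Kang observed that accurate neural controllers can fail to stabilize, and they enforce local stability by matching the Riccati gain [15]. Kernel methods that work directly with the Hamilton-Jacobi-Bellman (HJB) equation appear in [9, 11], and [11] also uses the Riccati solution at the target. The difficulty particular to [7] is that the data lie only on optimal trajectories from $\mathcal A$. These may fill a set with empty interior, which the controlled state then leaves.

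Selection by the largest interpolation error is known to gain a factor $n^{-1/2}$ in the number of centers [19]. This has been sharpened for generalized interpolation [10] and extended to gradient data [12]. Such rules need the target function at every candidate, which here would mean solving every open-loop problem first. Reduced basis methods avoid this by a weak greedy rule with an error estimator [4, 6]; see [13] for linear-quadratic control. Enrichment of kernel surrogates by the HJB residual was proposed in [8], and residual-driven selection for polynomial models in [17]. We know of no earlier rate in the number of open-loop solves for such a rule applied to (1).

We keep the RKHS hypothesis of [7] and assume that the linearized optimal closed loop is exponentially stable. This is automatic if $r(x)\ge c|x|^2$ near $0$. Following the Riccati idea above, we call a surrogate *anchored* if it also matches $v$ to second order at $0$. We prove the following.

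- Estimate (2) fails for $T=\infty$, for the kernel used in [7] and all tolerances (Proposition 7).
- For anchored surrogates it holds with $T=\infty$, and also for the controls. If kernel and dynamics have smoothness $\sigma$ and $\mathcal A$ is, for instance, a convex body, then $\epsilon_d$ improves to $\epsilon_d^\sigma$ (Theorem 4).
- A new exploration rule gives the error $O(n^{-1/2-\sigma/d}+\epsilon_f)$ for all times and all initial states, for every compact $\mathcal A$ with covering numbers $O(h^{-d})$ (Theorem 6). The case $\sigma=1$ needs no more smoothness than (2).
- For Sobolev kernels with non-integer $\sigma>1$ and integer $d<N$, this exponent is optimal among anchored interpolants on $n$ trajectories, and the exploration rule of [7] cannot attain it (Theorem 8).

Section 2 collects the facts needed from optimal control, and Section 3 defines the surrogates and algorithms. Section 4 proves the upper bounds. Section 5 constructs the model problems for the negative results, and Section 6 concludes.

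## 2 Background on optimal control

### Optimal closed-loop control

Let $\mathcal T$ be the closure of the union of all optimal trajectories starting in $\mathcal A$. The following is implied by the hypotheses under which (2) is proved in [7].

**Assumption 1.** Every $a\in\mathcal A$ has an optimal process, and $\mathcal T$ lies in a bounded open set $\Omega$. The kernel $k$ is positive definite and $C^4$ on $\Omega'\times\Omega'$, where $\Omega'$ is the closed convex hull of $\Omega$. On $\Omega$, the VF coincides with an element of the RKHS $\mathcal H$ of $k$, again denoted by $v$.

In particular $v\in C^2(\Omega)$. Put

$$G=-\tfrac12gR^{-1}g^\top,\qquad \mathcal K(x;p)=-\tfrac12R^{-1}g(x)^\top p,\qquad H(x,p)=p\cdot f(x)+\tfrac12p^\top G(x)p+r(x).$$

With $|u|_R^2=u^\top Ru$, completing the square gives

$$p\cdot(f(x)+g(x)u)+r(x)+|u|_R^2=H(x,p)+|u-\mathcal K(x;p)|_R^2. \tag{3}$$

A function $w$ defines the feedback $\mathcal K(x;\nabla w(x))$ and the closed-loop field $f_w=f+G\nabla w$. We write $\mathbf x_w(t;a)$ and $\mathbf u_w(t;a)$ for the resulting state and control.

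By dynamic programming [3], the HJB equation $H(x,\nabla v(x))=0$ holds on $\Omega$. Together with (3), this gives $\mathbf x^*(t;a)=\varphi_t(a)$, where $\varphi_t$ is the flow of $f_v$. The compact set $\mathcal T$ is forward invariant. It contains $0$, because optimal costs are finite. Since $v\ge0=v(0)$, we have $\nabla v(0)=0$.

**Assumption 2.** All eigenvalues of $F_*=Df(0)+G(0)D^2v(0)$ have negative real part.

Write $Q=\frac12D^2v(0)\succeq0$. If $r(x)\ge c|x|^2$ near $0$, then $\nabla v\cdot f_v\le-r$ gives $QF_*+F_*^\top Q\preceq-cI$, which implies Assumption 2.

Expanding the HJB equation at $0$ shows that $r(x)=x^\top Wx+o(|x|^2)$ with

$$Q\,Df(0)+Df(0)^\top Q+2QG(0)Q+W=0.$$

Under Assumption 2, $Q$ is the unique stabilizing solution of this Riccati equation. It can therefore be computed from the problem data.

### Optimal open-loop control

Differentiating the HJB equation gives

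$$\nabla_xH(x,\nabla v(x))+D^2v(x)f_v(x)=0\qquad\text{on }\Omega. \tag{4}$$

Thus $\mathbf p=\nabla v(\mathbf x^*)$ solves Pontryagin's co-state equation $\dot{\mathbf p}=-\nabla_xH(\mathbf x^*,\mathbf p)$. As in the analysis of [7], one *open-loop solve* returns a complete optimal trajectory with the exact values of $v$ and $\nabla v$ along it.

## 3 On anchored Hermite kernel surrogates

### Hermite kernel interpolation

For $|\alpha|\le2$ and $w\in\mathcal H$ we have $\partial^\alpha w(x)=\langle w,\partial_1^\alpha k(x,\cdot)\rangle_k$ by [18, Theorem 10.45]. The representers depend continuously on $x$, since $k\in C^4$. Hence the set

$$\mathcal S=\{w\in\mathcal H:\|w\|_k\le\|v\|_k\}$$

is bounded in $C^2(\Omega')$, and the Hessians of its elements have a common modulus of continuity $\omega$.

Let $X\subset\mathcal T$ be a finite set of centers. The *plain surrogate* of [7] is the orthogonal projection of $v$ onto the span of $\partial_1^\alpha k(x,\cdot)$ for $x\in X$, $|\alpha|\le1$. For the *anchored surrogate* we add $\partial_1^\alpha k(0,\cdot)$, $|\alpha|\le2$, to this span. This imposes the extra conditions

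$$s(0)=0,\qquad\nabla s(0)=0,\qquad D^2s(0)=2Q.$$

In both cases $s$ and $e=v-s$ belong to $\mathcal S$. We measure errors by

$$E(s,a)=\sup_{t\ge0}|\nabla e(\varphi_t(a))|,\qquad E(s)=\sup_{a\in\mathcal A}E(s,a)=\max_{\mathcal T}|\nabla e|,$$

$$\operatorname{Err}(s)=\sup_{a\in\mathcal A}\ \sup_{t\ge0}\ \big(|\mathbf x^*(t;a)-\mathbf x_s(t;a)|+|\mathbf u^*(t;a)-\mathbf u_s(t;a)|\big).$$

We recall the two algorithms of [7].

**Algorithm 1 (geometric exploration).** Start with $\mathcal D=\{0\}$. Repeatedly add to $\mathcal D$ the optimal trajectory from a point of $\mathcal A$ farthest from $\mathcal D$, until this distance is at most $\epsilon_d$.

**Algorithm 2 (greedy centers).** Repeatedly add to $X$ a maximizer of $|e|+|\nabla e|$ over $\mathcal D$, until this maximum is at most $\epsilon_f>0$.

Algorithm 2 terminates for either type of surrogate, because each step lowers $\|e\|_k^2$ by at least a fixed multiple of $\epsilon_f^2$.

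### A greedy selection criterion for the initial states

Let $s$ be anchored and $a\in\mathcal A$. Put $\mathbf x=\mathbf x_s(\cdot\,;a)$ and $\mathbf p=\nabla s(\mathbf x)$. If $\mathbf x$ leaves $\Omega$, set $\eta(s,a)=1$. Otherwise define

$$\boldsymbol\Delta(t)=\mathbf p(t)-\int_t^\infty \mathrm e^{t-t'}\big(\mathbf p+\nabla_xH(\mathbf x,\mathbf p)\big)(t')\,\mathrm dt',$$

$$\eta(s,a)=\min\Big\{1,\ \sup_{t\ge0}\big(|\boldsymbol\Delta(t)|+|H(\mathbf x(t),\mathbf p(t))|\big)\Big\}.$$

The function $\boldsymbol\Delta$ is an integrated defect of the co-state equation. Evaluating $\eta$ takes a closed-loop simulation and a quadrature, and no boundary value problem is solved.

**Algorithm 3 (residual exploration).** The inputs are $\mathcal A$, $\Omega$, $n\ge1$, $\epsilon_f>0$ and $\gamma\in(0,1)$.

1. Set $\mathcal D=\{0\}$, and let $s_0$ be the anchored surrogate with $X=\emptyset$.
2. For $j=0,\dots,n$:
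   - Choose $a_j\in\mathcal A$ with $\eta(s_j,a_j)\ge\gamma\sup_{a\in\mathcal A}\eta(s_j,a)$.
   - If $j<n$, add the optimal trajectory from $a_j$ to $\mathcal D$. Resume Algorithm 2, keeping all earlier centers, to obtain the anchored surrogate $s_{j+1}$.
3. Return an $s_j$ with the smallest value $\eta(s_j,a_j)$.

This algorithm uses $n$ open-loop solves.

## 4 Two convergence results on the infinite time horizon

Assumptions 1 and 2 are in force in this section. The letters $c,C$ denote positive constants that may depend on the OCP, $\mathcal A$, $\Omega$, $k$, $\gamma$ and the exponents $\sigma,d$ below. They never depend on time, the initial state, the surrogate, the tolerances or $n$. Closed balls are written $B(a,h)$.

Higher rates require more smoothness. For $\sigma=m+\theta\ge1$ with $m\in\mathbb N_0$ and $0<\theta\le1$, we write $C^\sigma$ for the Hölder space $C^{m,\theta}$.

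**Assumption 3.** We have $f,g\in C^\sigma(\Omega')$, and $\|\nabla w\|_{C^\sigma(\Omega')}\le C\|w\|_k$ for all $w\in\mathcal H$.

For $\sigma=1$ this already follows from Assumption 1. The $C^4$ Wendland kernel used in [7] has the RKHS $H^{(N+5)/2}(\mathbb R^N)$ by [18, Theorem 10.35], so it satisfies the kernel condition with $\sigma=3/2$.

We first fix a region in which all relevant closed loops contract. Define the convex sets and the matrices

$$\mathcal S_\kappa=\{w\in\mathcal S:|\nabla w(0)|+\|D^2w(0)-2Q\|\le\kappa\},$$

$$F_{w,\tilde w}(x)=D_x\big[f(x)+G(x)p\big]_{p=\nabla\tilde w(x)}+G(x)D^2w(x).$$

Then $Df_w=F_{w,w}$. The VF and all anchored surrogates lie in $\mathcal S_0$.

Choose $P\succ0$ with $PF_*+F_*^\top P=-I$, and let $|z|_P^2=z^\top Pz$. For $w,\tilde w\in\mathcal S_\kappa$, the matrix $F_{w,\tilde w}(x)$ tends uniformly to $F_*$ as $x\to0$ and $\kappa\to0$. Hence we can fix $\kappa,\mu>0$ and a closed $|\cdot|_P$-ball $\mathcal E\subset\Omega$ about $0$ such that

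$$z^\top PF_{w,\tilde w}(x)z\le-\mu|z|_P^2\qquad(x\in\mathcal E,\ \ w,\tilde w\in\mathcal S_\kappa,\ \ z\in\mathbb R^N). \tag{5}$$

Let $r_0=\inf\{r(x):x\in\Omega\setminus\frac12\mathcal E\}>0$ and $T_0=1+4r_0^{-1}\sup_{w\in\mathcal S}\sup_\Omega|w|$.

**Lemma 1.**

(a) *Let $w\in\mathcal S_0$, and let $\mathbf x:[0,\infty)\to\Omega$ solve $\dot{\mathbf x}=f_w(\mathbf x)$ with $|H(\mathbf x,\nabla w(\mathbf x))|\le r_0/2$. Then $\mathbf x(t)\in\frac12\mathcal E$ for $t\ge T_0$. In particular, this holds for $\varphi_t(a)$ with $a\in\mathcal T$.*

(b) *Let $\mathbf y:[0,\infty)\to\Omega$ be continuous with $\mathbf y(t)\in\mathcal E$ for $t\ge T_0$, and let $w,\tilde w\in\mathcal S_\kappa$. Then the transition matrix of $\dot{\mathbf z}=F_{w,\tilde w}(\mathbf y)\mathbf z$ satisfies $\|\Psi(t',t)\|\le C\mathrm e^{-\mu(t'-t)}$ for $t'\ge t\ge0$.*

(c) *Let $\mathbf y:[0,\infty)\to\Omega$ be $C^1$ with $\mathbf y(t)\in\frac12\mathcal E$ for $t\ge T_0$. Let $w\in\mathcal S_\kappa$ and $\dot{\mathbf x}=f_w(\mathbf x)$, and suppose that*

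$$\delta:=|\mathbf x(0)-\mathbf y(0)|+\sup_t|\dot{\mathbf y}-f_w(\mathbf y)|\le c.$$

*As long as $\mathbf x$ stays in $\Omega$, we have $|\mathbf x-\mathbf y|\le C\delta$, and $\mathbf x(t)\in\mathcal E$ if $t\ge T_0$. If $\mathbf y$ lies in $\mathcal T$, then $\mathbf x$ never leaves $\Omega$.*

*Proof.* (a) Outside $\frac12\mathcal E$, identity (3) gives $\frac{\mathrm d}{\mathrm dt}w(\mathbf x)\le H-r\le-r_0/2$. So $\mathbf x$ meets $\frac12\mathcal E$ before $T_0$. Since $f_w(0)=0$, inequality (5) shows that $|\mathbf x|_P$ decays at rate $\mu$ inside $\mathcal E$.

(b) The coefficient matrix is uniformly bounded on $[0,T_0]$ and satisfies (5) afterwards.

(c) Let $\mathbf z=\mathbf x-\mathbf y$. The fields $f_w$ are uniformly Lipschitz on $\Omega'$, so Grönwall's lemma gives $|\mathbf z|\le C\delta$ on $[0,T_0]$. For small $c$, the point $\mathbf x(T_0)$ is interior to $\mathcal E$. While $\mathbf x$ remains in the convex set $\mathcal E$, (5) gives

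$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\mathbf z|_P^2\le-\mu|\mathbf z|_P^2+C\delta|\mathbf z|_P .$$

Hence $|\mathbf z|_P\le\max\{|\mathbf z(T_0)|_P,C\delta/\mu\}$. For small $c$ this prevents $\mathbf x$ from reaching $\partial\mathcal E$. The last assertion follows by making $C\delta<\operatorname{dist}(\mathcal T,\partial\Omega)$. ∎

The next lemma reduces closed-loop estimates to estimates on $\mathcal T$.

**Lemma 2.** *Let $s\in\mathcal S_\kappa$, $a\in\mathcal A$ and $E(s,a)\le\varepsilon\le c$. Then $\mathbf x_s=\mathbf x_s(\cdot\,;a)$ stays in $\Omega$, and for all $t\ge0$*

$$|\mathbf x^*-\mathbf x_s|+|\mathbf u^*-\mathbf u_s|+|\nabla e(\mathbf x_s)|\le C\varepsilon .$$

*If moreover $s\in\mathcal S_0$ and $\varepsilon>0$, then*

$$|\mathbf x_s(t;a)|\le C\mathrm e^{-\mu t},\qquad 0\le J(\mathbf u_s(\cdot\,;a))-v(a)\le C\varepsilon^2\log(1/\varepsilon). \tag{6}$$

*Proof.* Apply Lemma 1(c) with $w=s$ and $\mathbf y=\mathbf x^*$, for which $\dot{\mathbf y}-f_s(\mathbf y)=G\nabla e(\mathbf x^*)$. This bounds the first term. The other two follow from the uniform Lipschitz bounds on $\mathcal S$.

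Let $s\in\mathcal S_0$. From time $T_0$ on, $\mathbf x_s$ lies in $\mathcal E$, where it decays at rate $\mu$. Since $\nabla e(0)=0$, we get $|\nabla e(\mathbf x_s(t))|\le C\min\{\varepsilon,\mathrm e^{-\mu t}\}$. Integrating (3) with $p=\nabla v(\mathbf x_s)$ yields

$$J(\mathbf u_s)-v(a)=\int_0^\infty|\mathcal K(\mathbf x_s;\nabla e(\mathbf x_s))|_R^2\,\mathrm dt\le C\varepsilon^2\log(1/\varepsilon).\qquad∎$$

We also need smoothness with respect to the initial state, uniformly in time.

**Lemma 3.** *Let Assumption 3 hold. There is $h_0\in(0,1]$ with the following property. For all $a\in\mathcal A$, $t\ge0$ and $w\in\mathcal H$, there is a polynomial map $\pi$ of degree at most $m$ with*

$$|\nabla w(\varphi_t(b))-\pi(b)|\le C\|w\|_k|b-a|^\sigma\qquad\text{for all }b\in B(a,h_0).$$

*Proof.* By Lemma 1(a) and (c), for small $h_0$ the curves $\varphi_t(b)$ with $b\in B(a,h_0)$ stay in $\Omega$ and lie in $\mathcal E$ after $T_0$. By Lemma 1(b), $Y_1=D\varphi_t(b)$ is uniformly bounded. This settles $\sigma=1$.

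Let $m\ge1$. By Lemma 1(b) and variation of constants, the solution of

$$\dot Y=Df_v(\varphi_t(b))Y+Z,\qquad Y(0)=0, \tag{7}$$

satisfies $\sup_t|Y|\le C\sup_t|Z|$. For $2\le j\le m$, the derivative $Y_j=D^j\varphi_t(b)$ solves (7) with a forcing $Z_j$ that is a polynomial in $Y_1,\dots,Y_{j-1}$ and in $D^if_v(\varphi_t(b))$, $i\le j$. By induction all $Y_j$ are uniformly bounded. So $\varphi_t,Y_1,\dots,Y_{m-1}$ are uniformly Lipschitz in $b$.

Set $Z_1=0$. The difference $Y_m(b)-Y_m(b')$ solves (7) with the forcing

$$\big[Df_v(\varphi_t(b))-Df_v(\varphi_t(b'))\big]Y_m(b')+Z_m(b)-Z_m(b').$$

This is bounded by $C|b-b'|^\theta$, because $f_v\in C^\sigma$. Hence $\varphi_t$ is bounded in $C^\sigma(B(a,h_0))$ uniformly in $t$. The chain rule gives $\|\nabla w\circ\varphi_t\|_{C^\sigma(B(a,h_0))}\le C\|w\|_k$, and we take the Taylor polynomial at $a$. ∎

Call $\mathcal A$ *thick* if there is $c_{\mathcal A}>0$ such that $\mathcal A\cap B(a,h)$ contains a ball of radius $c_{\mathcal A}h$ whenever $a\in\mathcal A$ and $0<h\le1$. Convex bodies and closures of bounded Lipschitz domains are thick. Our first convergence result concerns the algorithms of [7].

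**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $s$ be produced by Algorithms 1 and 2. Suppose that $s$ is anchored, or that $s$ is plain and $0$ is an interior point of $\mathcal T$. Put $\varepsilon=\epsilon_d+\epsilon_f$. If Assumption 3 holds and $\mathcal A$ is thick, one may put $\varepsilon=\epsilon_d^\sigma+\epsilon_f$ instead. Then, for $\varepsilon\le c$,*

$$\operatorname{Err}(s)\le C\varepsilon .$$

*For anchored $s$, the estimates (6) also hold for all $a\in\mathcal A$.*

*Proof.* We first show that $E(s)\le C\varepsilon$. Fix $a\in\mathcal A$ and $t\ge0$. The set $\mathcal D$ is forward invariant, so $|\nabla e\circ\varphi_t|\le\epsilon_f$ on $\mathcal D$. As $\operatorname{dist}(a,\mathcal D)\le\epsilon_d$, Lemma 3 with $\sigma=1$ gives $|\nabla e(\varphi_t(a))|\le\epsilon_f+C\epsilon_d$.

In the thick case we use the norming set argument of scattered data approximation [18, Chapter 3]. Let $B'\subset\mathcal A\cap B(a,h)$ be a ball of radius $c_{\mathcal A}h$. By scaling and equivalence of norms, there is $K=K(N,m,c_{\mathcal A})\ge1$ with

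$$\sup_{B(a,2h)}\big(|\pi|+h\|D\pi\|\big)\le K\sup_{B'}|\pi|$$

for all polynomial maps $\pi$ of degree at most $m$. Take $h=2K\epsilon_d$, which is at most $h_0/2$ for small $\varepsilon$, and take $\pi$ from Lemma 3 with $w=e$. Every point of $B'$ is within $\epsilon_d$ of some $y\in\mathcal D\cap B(a,2h)$, and $|\pi(y)|\le\epsilon_f+Ch^\sigma$. Hence

$$\sup_{B'}|\pi|\le\epsilon_f+Ch^\sigma+\tfrac12\sup_{B'}|\pi| .$$

It follows that $|\nabla e(\varphi_t(a))|=|\pi(a)|\le C(\epsilon_f+\epsilon_d^\sigma)$.

By Lemma 2, it remains to check that $s\in\mathcal S_\kappa$. This is clear for anchored $s$. If $B(0,h)\subset\mathcal T$, difference quotients give

$$|\nabla e(0)|+\|D^2e(0)\|\le(1+2/h)E(s)+\omega(h).$$

This is at most $\kappa$ if first $h$ and then $\varepsilon$ is small. ∎

We turn to Algorithm 3. The next result requires no smallness of the error, so it applies from the first step of the algorithm.

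**Proposition 5.** *For every anchored surrogate $s$ and every $a\in\mathcal A$,*

$$c\,E(s,a)\le\eta(s,a)\le C\,E(s,a).$$

*Proof.* Suppose first that $\mathbf x=\mathbf x_s(\cdot\,;a)$ stays in $\Omega$. Put $\mathbf p=\nabla s(\mathbf x)$, $\bar{\mathbf p}=\nabla v(\mathbf x)$ and $\mathbf q=\bar{\mathbf p}-\mathbf p$. Since $\dot{\mathbf x}=f_v(\mathbf x)-G\mathbf q$, equation (4) gives

$$\dot{\bar{\mathbf p}}=-\nabla_xH(\mathbf x,\bar{\mathbf p})-D^2v\,G\mathbf q .$$

As $\bar{\mathbf p}$ is bounded, it follows that

$$\bar{\mathbf p}(t)=\int_t^\infty\mathrm e^{t-t'}\big(\bar{\mathbf p}+\nabla_xH(\mathbf x,\bar{\mathbf p})+D^2v\,G\mathbf q\big)\,\mathrm dt'.$$

The function $H$ is quadratic in $p$. With $\mathbf F=F_{v,(v+s)/2}(\mathbf x)$ we therefore have the exact identity

$$\nabla_xH(\mathbf x,\bar{\mathbf p})-\nabla_xH(\mathbf x,\mathbf p)+D^2v\,G\mathbf q=\mathbf F^\top\mathbf q .$$

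Comparing with the definition of $\boldsymbol\Delta$, we obtain

$$\mathbf q=\mathbf z-\boldsymbol\Delta,\qquad\mathbf z(t)=\int_t^\infty\mathrm e^{t-t'}(I+\mathbf F^\top)\mathbf q\,\mathrm dt'. \tag{8}$$

*Upper bound.* Since $\eta\le1$, we may assume that $E(s,a)$ is small. By Lemma 2, $\mathbf x$ stays in $\Omega$ and $\sup|\mathbf q|\le CE(s,a)$. Then (8) gives $\sup|\boldsymbol\Delta|\le C\sup|\mathbf q|$. Also $|H(\mathbf x,\mathbf p)|=|H(\mathbf x,\mathbf p)-H(\mathbf x,\bar{\mathbf p})|\le C|\mathbf q|$.

*Lower bound.* Since $E(s,a)\le C$, we may assume that $\eta=\eta(s,a)$ is small, and in particular that $\eta<\min\{1,r_0/2\}$. Then $\mathbf x$ stays in $\Omega$, and by Lemma 1(a) it lies in $\frac12\mathcal E$ after $T_0$. Lemma 1(b) applies to the transition matrix $\Psi$ of $\mathbf F$.

Differentiating $\mathbf z$ in (8) gives $\dot{\mathbf z}=-\mathbf F^\top\mathbf z+(I+\mathbf F^\top)\boldsymbol\Delta$. As $\mathbf z$ is bounded and $\Psi$ decays,

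$$\mathbf z(t)=-\int_t^\infty\Psi(t',t)^\top\big(I+\mathbf F(t')^\top\big)\boldsymbol\Delta(t')\,\mathrm dt'.$$

Thus $\sup|\mathbf q|\le C\eta$. Now apply Lemma 1(c) with $w=v$ and $\mathbf y=\mathbf x_s$, for which $\dot{\mathbf y}-f_v(\mathbf y)=-G\mathbf q$. It gives $\sup|\mathbf x^*-\mathbf x_s|\le C\eta$. Therefore $|\nabla e(\mathbf x^*)|\le|\mathbf q|+C|\mathbf x^*-\mathbf x_s|\le C\eta$. ∎

We can now prove the main result.

**Theorem 6.** *Let Assumptions 1–3 hold. Let $d>0$, and suppose that for each $h\in(0,1]$ the set $\mathcal A$ is covered by at most $C_{\mathcal A}h^{-d}$ balls of radius $h$ centered in $\mathcal A$. Let $s$ be the output of Algorithm 3 after $n$ open-loop solves, and put*

$$\varepsilon=n^{-\frac12-\frac\sigma d}+\epsilon_f .$$

*Then $E(s)\le C\varepsilon$. If $\varepsilon\le c$, then $\operatorname{Err}(s)\le C\varepsilon$, and the estimates (6) hold for all $a\in\mathcal A$.*

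The values $\sigma=1$ and $d=N$ are always admissible. The proof combines the orthogonality of greedy increments, as in [19], with a local version of the determinant argument of [6].

*Proof.* Write $e_j=v-s_j$, $E_j=E(s_j)$ and $E_{\min}=\min_{0\le j\le n}E_j$. All $E_j$ are bounded by a constant $\bar E$. By Proposition 5 and the selection rule,

$$cE_j\le\eta(s_j,a_j)\le CE(s_j,a_j)\le CE_j . \tag{9}$$

So the output satisfies $E(s)\le CE_{\min}$. By Lemma 2 it suffices to prove $E_{\min}\le C\varepsilon$.

*Step 1: normalized increments.* By (9) there is a constant $\gamma_1\in(0,1)$, and there are times $t_j$ and unit vectors $\xi_j$, such that

$$\xi_j\cdot\nabla e_j(\varphi_{t_j}(a_j))\ge2\gamma_1E_j .$$

Let $\nu=\binom{N+m}{m}$ and $\zeta=\gamma_1^2/(48\nu^2)$. We may assume $2\epsilon_f\le\zeta E_{\min}$, since otherwise there is nothing to prove.

The $s_j$ are projections of $v$ onto nested spaces. Hence the increments $w_j=e_j-e_{j+1}$ are orthogonal, and $\sum_j\|w_j\|_k^2\le\|v\|_k^2$. For $j<n$ define

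$$\psi_j(a)=E_j^{-1}\,\xi_j\cdot\nabla w_j(\varphi_{t_j}(a)).$$

Along the trajectories from $a_0,\dots,a_{j-1}$ we have $|\nabla e_j|\le\epsilon_f$. Along those from $a_0,\dots,a_j$ we have $|\nabla e_{j+1}|\le\epsilon_f$. Therefore

$$\psi_j(a_j)\ge\gamma_1,\qquad|\psi_j(a_i)|\le\zeta\quad(i<j). \tag{10}$$

Call an index $j<n$ *regular* if $E_{j+1}\le2E_j$. For regular $j$ we have $|\psi_j|\le3$ on $\mathcal A$.

*Step 2: counting regular indices.* Let $\rho=(\frac12+\frac\sigma d)^{-1}$. We claim that

$$\#\{j\text{ regular}:E_j\ge\lambda\}\le C\lambda^{-\rho}\qquad(0<\lambda\le\bar E). \tag{11}$$

At most $\|v\|_k^2\lambda^{-\rho}$ indices have $\|w_j\|_k>\lambda^{\rho/2}$. Consider the remaining regular indices with $E_j\ge\lambda$.

Cover $\mathcal A$ by at most $C_{\mathcal A}h^{-d}$ balls of radius $h=c_1\lambda^{\rho/d}$. By Lemma 3, on each ball $\psi_j$ differs from a polynomial of degree at most $m$ by at most

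$$C\lambda^{\rho/2-1}h^\sigma=Cc_1^\sigma .$$

Here we fix $c_1$ so small that $c_1\bar E^{\rho/d}\le h_0$ and $Cc_1^\sigma\le\zeta$.

Suppose that one ball contains the points $a_j$ for $2\nu$ of these indices, say $j_1<\dots<j_{2\nu}$. Form the matrix with entries $\psi_{j_i}(a_{j_l})$, and replace those with $l<i$ by zero. The resulting matrix $U$ is triangular. By (10), $\det U\ge\gamma_1^{2\nu}$. Its entries are bounded by $3$, so $\|U\|\le6\nu$.

The corresponding matrix of polynomial values has rank at most $\nu$, and it differs from $U$ by at most $2\zeta$ in each entry. Hence the $\nu$ smallest singular values of $U$ are at most $4\nu\zeta$. This gives

$$\gamma_1^{2\nu}\le\det U\le(6\nu)^\nu(4\nu\zeta)^\nu=(\gamma_1^2/2)^\nu,$$

a contradiction. So there are at most $2\nu C_{\mathcal A}h^{-d}\le C\lambda^{-\rho}$ remaining indices, which proves (11).

*Step 3: counting all indices.* Declare $n$ regular as well. Then (11) remains true with a larger constant, because $1\le\bar E^\rho\lambda^{-\rho}$. For $\lambda>\bar E$ the set in (11) is empty.

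For $0\le i\le n$, let $j\ge i$ be the first regular index and put $l=j-i$. Then $E_j\ge2^lE_i\ge2^lE_{\min}$. The map $i\mapsto(j,l)$ is injective, so

$$n+1\le\sum_{l\ge0}C(2^lE_{\min})^{-\rho}\le CE_{\min}^{-\rho}.$$

Thus $E_{\min}\le Cn^{-1/\rho}$. ∎

Algorithm 3 uses $\Omega$ only in the exit test of $\eta$. If no suitable set is known, one can initialize $\mathcal D$ and the anchored surrogate $s_0$ by Algorithms 1 and 2, with a fixed sufficiently small $\epsilon_d$. For small $\epsilon_f$, the proof of Theorem 4 then applies to every $s_j$, and no controlled trajectory leaves $\Omega$. The test can thus be dropped at the price of a number of additional solves that does not depend on $n$.

## 5 Model problems

Both model problems come from one construction. Let $g=R=I$, $\lambda>0$, and $V\in C^2(\mathbb R^N)$ with $V(0)=0$. Set

$$f(x)=\tfrac12\nabla V(x)-\lambda x,\qquad r(x)=\lambda^2|x|^2-|f(x)|^2, \tag{12}$$

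and suppose that $|f(x)|\le c_f\lambda|x|$ for some $c_f<1$.

Then $r\ge(1-c_f^2)\lambda^2|x|^2$, $H(x,\nabla V)=0$ and $f_V(x)=-\lambda x$. Every trajectory of finite cost has $\liminf_{t\to\infty}|\mathbf x(t)|=0$. So integrating (3) shows $J\ge V(a)$, with equality for the feedback of $V$. Hence $V$ is the VF, $\varphi_t(a)=\mathrm e^{-\lambda t}a$, and Assumption 2 holds.

### A linear-quadratic problem on which the plain surrogate fails

Let $N=2$, and let $k(x,y)=\phi(|x-y|)$ with $\phi(t)=(1-t)_+^6(35t^2+18t+3)$. This is the Wendland kernel of [7] with unit width. Its RKHS contains $C_c^\infty(\mathbb R^2)$.

**Proposition 7.** *For this kernel there is a linear-quadratic OCP satisfying Assumptions 1 and 2, with $\mathcal A=\mathcal T=[0,1]\times\{0\}$, that has the following property. For every finite $X\subset\mathcal T$, the plain surrogate has an unbounded closed-loop trajectory starting in $\mathcal A$.*

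*Proof.* Use (12) with $V=x_1^2+2x_1x_2+\frac32\lambda x_2^2$ and $\lambda>2$. The matrix of this quadratic form is positive definite with trace less than $2\lambda$, so the condition on $f$ holds.

The values and gradients of $V$ on $\mathcal T$ do not depend on $\lambda$. Hence $s$ is also the projection of a fixed test function that equals $x_1^2+2x_1x_2$ near $\mathcal T$. Consequently $D^2s$ is bounded on $\mathbb R^2$ independently of $X$ and $\lambda$. So

$$\|Df_s-\operatorname{diag}(-\lambda,\lambda/2)\|\le K$$

with $K$ independent of both. Fix $\lambda>\max\{2,2K\}$. The difference $\mathbf z$ of two closed-loop solutions satisfies

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}(\mathbf z_2^2-\mathbf z_1^2)\ge(\lambda/2-K)|\mathbf z|^2\ge(\lambda/2-K)(\mathbf z_2^2-\mathbf z_1^2).$$

Thus two distinct points with the same first coordinate cannot both have bounded forward trajectories.

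Suppose that all trajectories from $\mathcal A$ are bounded. Then a trajectory from $(y,0)$ with $0<y<1$ must stay on the axis for small times. Its second velocity component vanishes at time $0$, which means

$$\partial_2s(y,0)=2y\qquad(0<y<1). \tag{13}$$

On the other hand, $-\phi'(t)/t=56\,\phi_1(t)$ with $\phi_1(t)=(1-t)_+^5(1+5t)$. If the centers are $(y_i,0)$, the form of the surrogate gives $\partial_2s(y,0)=\sum_ic_i\phi_1(|y-y_i|)$ for some coefficients $c_i$.

Since $\phi_1(t)=1-15t^2+40t^3+O(t^4)$, the third derivative of $\phi_1(|y-y_i|)$ jumps at $y_i$. So (13) forces $c_i=0$ for all $y_i\in(0,1)$. What remains is a combination of $\phi_1(y)$ and $\phi_1(1-y)$. Its derivative vanishes at $y=0$, which contradicts (13). ∎

### A family of problems on which the rate is optimal

Let $\sigma>1$ be a non-integer and $\tau=\sigma+1+N/2$. By a *Sobolev kernel* we mean $k(x,y)=\Phi(x-y)$ with $\hat\Phi(\xi)$ bounded above and below by positive multiples of $(1+|\xi|^2)^{-\tau}$. Such a kernel is $C^4$. Its RKHS is $H^\tau(\mathbb R^N)$ with an equivalent norm, and this space embeds in $C^{\sigma+1}(\mathbb R^N)$. The kernel of [7] is the case $\sigma=3/2$.

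**Theorem 8.** *Let $k$ be such a kernel, and let $d\in\{1,\dots,N-1\}$. There are a $d$-dimensional cube $\mathcal A$, a family of OCPs on which Theorem 6 holds with uniform constants, and $c>0$ such that (a) and (b) hold for every $n\ge1$.*

(a) *Fix a tie-breaking rule in Algorithm 1. For some OCP in the family, every anchored surrogate with centers on the first $n$ trajectories of Algorithm 1 has $\operatorname{Err}(s)\ge cn^{-\sigma/d}$.*

(b) *For some OCP in the family, every anchored surrogate with centers on any $n$ optimal trajectories from $\mathcal A$ has $\operatorname{Err}(s)\ge cn^{-1/2-\sigma/d}$.*

*Moreover, there is another kernel, with a corresponding family satisfying Assumptions 1–3 uniformly for the same $\sigma$, for which (b) holds with $\operatorname{Err}(s)$ replaced by the left-hand side of (2) for $T=1$.*

*Proof. The family.* Let $\mathcal H_0\subset\mathcal H$ consist of the functions whose derivatives of order at most $2$ vanish at $0$. Let $v_0\in\mathcal H_0^\perp$ agree with $|x|^2$ to second order at $0$. Choose $\delta_0$ with $\|D^2v_0-2I\|\le\frac14$ on $B(0,2\delta_0)$. With $\delta=\delta_0/(2\sqrt N)$, set

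$$\Omega=\{|x|<\delta_0\},\qquad\mathcal A=\{\delta\}\times[0,\delta]^d\times\{0\}^{N-1-d}.$$

Choose $c_0>0$ such that $\|w\|_k\le c_0$ implies $\|D^2w\|\le\frac14$ everywhere. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\Omega$, is supported in $B(0,2\delta_0)$, and has $|\nabla\chi|\le2/\delta_0$. For $w\in\mathcal H_0$ with $\|w\|_k\le c_0$, use (12) with $\lambda=1$ and

$$V=|x|^2+\chi\cdot(v_0+w-|x|^2).$$

Taylor's formula gives $|f(x)|\le\frac34|x|$, and the VF equals $v_0+w$ on $\Omega$. All these problems have the same optimal flow $\mathrm e^{-t}a$ and satisfy $r\ge\frac7{16}|x|^2$. The norms $\|v\|_k$ and $\|f\|_{C^\sigma(\Omega')}$ are uniformly bounded. So the constants of Section 4 are uniform on the family.

For an anchored surrogate with centers $X$, the error $e$ is the orthogonal projection of $w$ onto

$$\mathcal Z=\{b\in\mathcal H_0:\ b=0\text{ and }\nabla b=0\text{ on }X\}.$$

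*Functionals and bumps.* Divide $\mathcal A$ into $L$ congruent cubes with $2n\le L\le Cn$. Let $h=\delta L^{-1/d}$ be their side length and $z_i$ their midpoints. For $0\le l\le m+1$, let $z_{i,l}\in\mathcal A$ be $z_i$ shifted by $lh/(2m+2)$ in the second coordinate. Define

$$\Lambda_i(b)=\sum_{l=0}^{m+1}(-1)^l\binom{m+1}{l}\,\partial_2b(z_{i,l}).$$

A difference of order $m+1$ annihilates polynomials of degree $m$, so $\|\Lambda_i\|_{\mathcal H'}\le Ch^\sigma$. Since $|\mathbf u^*(0;a)-\mathbf u_s(0;a)|=\frac12|\nabla e(a)|$, we also have

$$|\Lambda_i(e)|\le C\operatorname{Err}(s). \tag{14}$$

Let $b_i(x)=h\beta((x-z_i)/h)$, where $\beta\in C_c^\infty(\mathbb R^N)$ and $\partial_2\beta(0)=1$. Choose the support of $\beta$ small enough, independently of $h$, that the supports of the $b_i$ avoid the origin, no ray from the origin meets two of them, and $\Lambda_{i'}(b_i)=\delta_{ii'}$.

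For $\mathcal I\subset\{1,\dots,L\}$ and arbitrary signs,

$$\Big\|\sum_{i\in\mathcal I}\pm b_i\Big\|_k\le C|\mathcal I|^{1/2}h^{1+N/2-\tau}=C|\mathcal I|^{1/2}h^{-\sigma}. \tag{15}$$

For Sobolev norms of integer order, the corresponding bound follows from disjointness and scaling. The interpolation inequality between Sobolev norms then gives it for the order $\tau$.

Optimal trajectories lie on rays. Hence, for any $n$ of them, the set $\mathcal I$ of indices whose bump support they all miss has at least $L/2$ elements. If the centers lie on these trajectories, then $b_i\in\mathcal Z$ for $i\in\mathcal I$.

*Proof of (a).* Algorithm 1 selects the same trajectories for all problems in the family. Take $i\in\mathcal I$ and $w=c_2h^\sigma b_i$, which is admissible for small $c_2$ by (15). Then $e=w$ and $\Lambda_i(e)=c_2h^\sigma$. Now use (14).

*Proof of (b).* Averaging over signs in the Hilbert space $\mathcal H'$ yields $\varsigma_i=\pm1$ such that $\Lambda=\sum_i\varsigma_i\Lambda_i$ has norm at most $C_1L^{1/2}h^\sigma$. Put $\alpha=c_0/(C_1L^{1/2}h^\sigma)$, and let $w\in\mathcal H_0$ be the Riesz representer of $\alpha\Lambda$ on $\mathcal H_0$. Then $\|w\|_k\le c_0$. This fixes the OCP before any trajectories are chosen.

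Given the trajectories and centers, let $b=\sum_{i\in\mathcal I}\varsigma_ib_i\in\mathcal Z$. By (15),

$$\alpha|\mathcal I|=\langle w,b\rangle_k=\langle e,b\rangle_k\le C\|e\|_k|\mathcal I|^{1/2}h^{-\sigma}.$$

Since $|\mathcal I|\ge L/2$, this gives $\|e\|_k\ge c$. On the other hand, (14) gives

$$\|e\|_k^2=\langle w,e\rangle_k=\alpha\Lambda(e)\le C\alpha L\operatorname{Err}(s).$$

Hence $\operatorname{Err}(s)\ge cL^{-1/2}h^\sigma\ge cn^{-1/2-\sigma/d}$.

*The state error.* Let $\Pi x=\delta x/x_1$, and let $k'$ be the reproducing kernel of $H^{\tau-1/2}$ on the hyperplane $\{x_1=\delta\}$. Take $\chi_1\in C_c^\infty(\{x_1>0\})$ equal to $1$ near $\{\mathrm e^{-t}a:a\in\mathcal A,\ 0\le t\le1\}$. Define

$$\tilde k(x,y)=k(x,y)+\chi_1(x)\chi_1(y)k'(\Pi x,\Pi y).$$

By the sum rule for reproducing kernels [1], the RKHS of $\tilde k$ consists of the functions $w_1+\chi_1\cdot(w_2\circ\Pi)$. The squared norm is the infimum of $\|w_1\|_k^2+\|w_2\|_{k'}^2$ over all such representations. The kernel $\tilde k$ is $C^4$, and its RKHS embeds in $C^{\sigma+1}(\mathbb R^N)$.

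The representers at $0$ are unchanged, so we can keep $v_0$, $\Omega$ and $\mathcal A$ and only decrease $c_0$. Fix $\vartheta\in C_c^1(0,1)$ with $\int_0^1\vartheta(t)\mathrm e^t\,\mathrm dt=1$, and make two replacements:

- replace $b_i$ by $\chi_1\cdot(b_i\circ\Pi)$;
- in $\Lambda_i$, replace $\partial_2b(z_{i,l})$ by $\int_0^1\vartheta(t)\,\partial_2b(\mathrm e^{-t}z_{i,l})\,\mathrm dt$.

The bound on $\|\Lambda_i\|$, the relation $\Lambda_{i'}(b_i)=\delta_{ii'}$ and the property of rays persist. So does (15), now computed in $H^{\tau-1/2}(\mathbb R^{N-1})$.

Finally, $\mathbf z=\mathbf x_s-\mathbf x^*$ satisfies

$$\tfrac12\nabla e(\mathbf x^*)=\dot{\mathbf z}-\big(f_s(\mathbf x_s)-f_s(\mathbf x^*)\big),$$

and the fields $f_s$ are uniformly Lipschitz on $\mathbb R^N$. Multiplying by $\vartheta$ and integrating by parts gives (14) with $\max_{a\in\mathcal A,\,t\le1}|\mathbf z|$ in place of $\operatorname{Err}(s)$. The proof of (b) now applies unchanged. ∎

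## 6 Conclusion

The restriction to finite horizons in (2) cannot simply be dropped, because Hermite data on a thin set of trajectories need not determine the feedback gain transversal to it. For an exponentially stable target, the Riccati Hessian supplies the missing information. It also makes the residual of Pontryagin's conditions equivalent to the true error, which leads to a rate whose exponent exceeds $1/2$ in every dimension. For the kernel of [7] and $f,g\in C^{3/2}$, the guarantee improves from $C_T(n^{-1/d}+\epsilon_f)$ on $[0,T]$ to $C(n^{-1/2-3/(2d)}+\epsilon_f)$ on $[0,\infty)$.

The rate counts open-loop solves only. Approximately maximizing $\eta$ over $\mathcal A$ remains a global optimization problem, and the constants may depend on $N$. We have not treated inexact data, value functions outside the RKHS, or the structured surrogate of [7]. Degenerate targets, such as the one in the academic model problem of [7], are also not covered.
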